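\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathsf{M}}

\title{\textbf{Coarse Revenue Guarantee of the Best Standard Auction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A good with a bounded, non-degenerate common value is sold to $N$ bidders who play a Bayes coarse correlated equilibrium. \citet{Zhang2026} shows that the first-price auction guarantees less revenue against such bidders than against Bayesian ones. I ask how much of this loss can be recovered by changing the payments while still selling to the highest bidder. I find the largest coarse revenue guarantee among standard auctions, those with strictly increasing symmetric equilibria under independent private values, and construct an auction that attains it. This auction always improves strictly on the first-price auction. It recovers the whole loss if and only if the prior is supported on zero and one other point. For priors with a continuous positive density, the recoverable part of the loss has order $1/N$ and the remainder has order $\log N/N$. For these priors I also find the best standard auction with a reserve price in which only the winner pays.
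\end{abstract}

\section{Introduction}

A seller who does not know what her bidders know can judge an auction by its worst-case revenue. \citet{BBM2017} compute this worst case for the first-price auction with Bayesian bidders. Call it the \emph{interim guarantee}. \citet{Zhang2026} computes it, for a common value, when bidders need only do as well as they would with any one fixed bid, which is what no-regret algorithms promise. This \emph{coarse guarantee} is lower. With two bidders and a value uniform on $[0,1]$, it is $0.047$ instead of $0.167$. Zhang calls the difference the cost of coarseness.

A first-price auction consists of two rules: the highest bidder wins, and the winner pays their bid. Which rule is responsible for the cost? Against Bayesian bidders, no standard auction has a higher guarantee than the first-price auction \citep{BBM2019}, so the payment rule cannot be improved. Against coarse bidders, Zhang proves the same ranking for two families of payment rules and leaves the general case open. This paper determines how much of the cost of coarseness the best payment rule removes, and what that rule is. Throughout, the value is common and bounded, and its prior is not a point mass.

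\paragraph{A bound from independent play}
In Zhang's worst case all buyers submit the same bid. I consider instead equilibria whose bids are independent and identically distributed, although jointly correlated with the value. Expected payments then obey revenue equivalence, so the choice of payment rule cannot help the seller. Proposition~\ref{prop:indep} constructs such equilibria in every standard auction, including those in which losers pay, and obtains a common upper bound $V_N$ on their guarantees. In these equilibria the value increases with a weighted sum of the ranks of the two highest bids.

\paragraph{The optimal auction}
Theorem~\ref{thm:main} shows that the bound is attained for every prior and every $N$. In the optimal auction only the winner pays. The price is a weighted average of the two highest bids, with weights $(N-1)/N$ and $1/N$, less a rebate that depends on the prior and vanishes when these bids coincide. The price always lies between zero and the winning bid. In the uniform example the guarantee rises from $0.047$ to $0.125$.

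\paragraph{The cost that remains}
By Theorem~\ref{thm:cost}, $V_N$ is always strictly above the coarse guarantee of the first-price auction, so Zhang's ranking does not extend to all standard auctions. It equals the interim guarantee exactly when the prior is supported on zero and one other point. The cost of coarseness thus has two parts. One comes from correlation among the bids and can be removed by pricing. The other persists under independent play and is borne by every standard auction. For priors with a continuous positive density, Proposition~\ref{prop:rate} gives the leading term of each. The first has order $1/N$ and the second has order $\log N/N$.

\paragraph{Reserve prices and an unknown distribution}
Under the same density assumption, Theorem~\ref{thm:reserve} optimizes the reserve price and the winner's payment together. Corollary~\ref{cor:mean} treats a seller without a reserve who knows only the mean and an upper bound of the value. In the worst case over priors, her best standard auction loses nothing to coarseness.

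Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:indep} gives the upper bound and Section~\ref{sec:char} the optimal auction. Sections~\ref{sec:reserve} and~\ref{sec:mean} contain the extensions, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Related Literature}\label{sec:lit}

The paper draws on three lines of work.

The first concerns guarantees of standard auctions. The closest paper is \citet{Zhang2026}, from which I take the model and the first-price benchmark. Its ranking covers auctions in which a buyer who outbids tied rivals pays either their own bid or the rivals' bid. The optimal auction here does neither. The idea of bounding all standard auctions at once, by playing their private-value equilibria in a common-value environment, is due to \citet{BBM2019}. In their environment the value is determined by the highest signal. Coarse obedience calls for a different environment, in which the second-highest signal also matters and the lowest signals are pooled. Auctions that average the two highest bids, without a rebate, are classical \citep{GvD1986,Plum1992}.

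The second concerns optimal informationally robust mechanisms. \citet{Du2018} and \citet{BD2021} bound revenue by a weighted sum of incentive constraints. Brooks and Du choose transfers that make this bound tight against independent signals whose sum determines the value. My lower bound follows that plan, with fixed deviations in place of local ones and with the allocation rule given. These papers, like the large-market analysis of \citet{BDZ2025}, use mechanisms that are not standard auctions, and my upper bound does not apply to them.

The third concerns coarse equilibria \citep{MV1978} and their connection to no-regret learning \citep{HST2015}. \citet{FLN2016} find the worst coarse revenue of the first-price auction under complete information. \citet{AB2024} study the uniqueness of coarse equilibria in first-price and all-pay auctions with private values. Testing an equilibrium against a randomized fixed bid, as I do, is the basic step of smoothness arguments \citep{ST2013}.

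\section{Model}\label{sec:model}

\subsection{Setup}

There is one good and there are $N\ge2$ risk-neutral buyers with a common value $v\in[0,\bar v]$. The prior $\mu$ has mean $m$ and quantile function $F^{-1}$, and $\Phi(q)\coloneqq\int_0^qF^{-1}(t)\,dt$. The prior is always non-degenerate. It may have atoms, except where the following assumption is invoked.

\begin{assumption}\label{ass:density}
The value distribution has a continuous positive density on $[0,\bar v]$.
\end{assumption}

Buyer $i$ bids $a_i\in[0,\bar v]$, and $a_{(1)}\ge a_{(2)}$ are the two highest bids. An \emph{auction} $\M$ gives the good to the highest bidder, breaks ties uniformly, and charges bounded measurable payments $t_i(a)$. If $q_i(a)$ is the probability that $i$ wins, the payoff is $u_i(v,a)=q_i(a)v-t_i(a)$.

\begin{definition}[Coarse revenue guarantee]
A \emph{Bayes coarse correlated equilibrium} (BCCE) is a joint law of $(v,a)$ with value marginal $\mu$ such that
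\[
\E[u_i(v,a)]\ge\E[u_i(v,\delta,a_{-i})]\qquad\text{for all $i$ and all }\delta\in[0,\bar v].
\]
The guarantee $CRG(\M)$ is the infimum of the revenue $R=\E[\sum_it_i(a)]$ over all BCCE.
\end{definition}

This is the reduced form of \citet[Lemma 1]{Zhang2026}. A fixed deviation ignores signals, so minimizing over these laws amounts to minimizing over information structures and their coarse equilibria.

\begin{definition}[Standard auction]\label{def:standard}
An auction is \emph{standard} if, whenever the buyers have independent private values from a common distribution satisfying Assumption~\ref{ass:density}, it has a symmetric equilibrium in strictly increasing pure strategies that gives every type a nonnegative payoff. It is \emph{winner-pays} if losers pay nothing and the winner pays $p(a)\in[0,a_{(1)}]$, with $p(a)=a_{(1)}$ when $a_{(1)}=a_{(2)}$.
\end{definition}

The first-price, second-price and all-pay auctions are standard. The winner-pays standard auctions form the class studied by Zhang, with ``monotonic equilibrium'' read as in Definition~\ref{def:standard}. The upper bound below holds in the larger class and is attained in the smaller one.

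\subsection{Two First-Price Benchmarks}

Write $CRG_N$ for the coarse guarantee of the first-price auction, and let
\[
\mathcal R(K)\coloneqq\int_0^1\frac{(\Phi(q)-K)^+}{q}\,dq .
\]
By \citet[Theorem 6 and Lemma 4]{Zhang2026}, the function $m-NK-\mathcal R(K)$ on $[0,m]$ has a unique zero $K_F\in(0,m)$, is positive below it and negative above it, and
\begin{equation}\label{eq:fpa}
CRG_N=m-NK_F=\mathcal R(K_F)>0 .
\end{equation}
Under Assumption~\ref{ass:density}, the interim guarantee of the first-price auction is \citep{BBM2017}
\begin{equation}\label{eq:bbm}
RG_N=N\int_0^1\tau(s)\,ds,\qquad \tau(s)\coloneqq\int_0^sF^{-1}(u^N)\,du^{N-1}.
\end{equation}
This formula is weakly continuous in the prior, and for other priors I take it as the definition of $RG_N$. Finally, let $R_\infty\coloneqq\mathcal R(0)<m$. Under Assumption~\ref{ass:density}, \citet[Proposition 3]{Zhang2026} shows that $RG_N\le R_\infty$ and
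\begin{equation}\label{eq:zrate}
RG_N-CRG_N=\frac{(m-R_\infty)\log N}{2N}\,(1+o(1)).
\end{equation}

\section{The Independent Play Bound}\label{sec:indep}

A law of $(v,a)$ has \emph{independent play} if the bids are independent draws from one atomless distribution. Their dependence on $v$ is unrestricted. Represent such bids by their ranks $U_1,\dots,U_N$, which are independent and uniform on $[0,1]$, and let $L_i\coloneqq\max_{j\ne i}U_j$. For a \emph{cutoff} $y\in[0,1]$, define the \emph{score}
\[
S_y\coloneqq\sum_i\max\{L_i,y\}=(N-1)\max\{U_{(1)},y\}+\max\{U_{(2)},y\}.
\]
A fixed bid of rank $s$ wins for buyer $i$ when $L_i<s$. Integrated over $s\in[y,1]$ and summed over buyers, these deviations collect the value $v(N-S_y)$. They are least attractive when $v$ increases with the score, which suggests the following coupling.

The score equals $Ny$ on the \emph{pool} $\{U_{(1)}\le y\}$ and has no other atom. Let $G_y$ be its cdf. Set $\rho_y\coloneqq U_{(1)}^N$ on the pool and $\rho_y\coloneqq G_y(S_y)$ off it. Then $\rho_y$ is uniform, so $v_y\coloneqq F^{-1}(\rho_y)$ has law $\mu$. Define
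\begin{align*}
D_y(s)&\coloneqq\E[v_y\one\{L_i\le s\}], & k(y)&\coloneqq D_y(y),\\
A(y)&\coloneqq\E[v_y(N-S_y)]=N\int_y^1D_y(s)\,ds, & \eta(y)&\coloneqq m-A(y)-Ny\,k(y).
\end{align*}

\begin{lemma}[The coupling]\label{lem:coupling}
For all $y,y',s\in[0,1]$:
\begin{enumerate}
\item[(i)] $\E[v(N-S_y)]\ge A(y)$ for every $v\sim\mu$, however it is coupled with the ranks.
\item[(ii)] $D_y(s)=\int_0^s\omega_y(u)\,du^{N-1}$, where $\omega_y(u)\coloneqq\E[v_y\mid L_i=u]$ is nondecreasing. Moreover, $D_y(s)\le ms^{N-1}$ and $\E[v_y\one\{U_{(1)}\le s\}]\le ms^N$.
\item[(iii)] $k$ is continuous and $A(y')\le A(y)-N(y'-y)k(y)$. Hence $A'=-Nk$.
\item[(iv)] $A(y)+\Phi(y^N)<m$ if $y<1$.
\end{enumerate}
\end{lemma}

By the lemma, $\eta$ is continuous, with $\eta(0)>0$ and $\eta(1)=-(N-1)m<0$. Let $y^*\in(0,1)$ be its smallest zero, and put
\[
K_N\coloneqq k(y^*),\qquad V_N\coloneqq m-NK_N .
\]
Part (iv) gives $K_N>0$. Part (iii) gives
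\begin{equation}\label{eq:tangent}
A(y)\le m-NyK_N\qquad\text{for all $y$, with equality at }y^*.
\end{equation}
Therefore $V_N$ is the value of a problem in one variable:
\begin{equation}\label{eq:V}
V_N=\max_{0<y\le1}W(y),\qquad W(y)\coloneqq\frac{A(y)-(1-y)m}{y}.
\end{equation}

\begin{proposition}[Independent play]\label{prop:indep}
For every $\varepsilon>0$, every standard auction has a BCCE with independent play and revenue at most $V_N+\varepsilon$. If payments are nonnegative, every BCCE with independent play has revenue at least $V_N$.
\end{proposition}

Appendix~\ref{app:indep} proves the lemma and the proposition. The common value is $v_y$, and a buyer of rank $s$ bids as if their private value were close to zero for $s\le y$ and close to $\omega_y(s)$ above. By revenue equivalence, a bid of rank $s$ then costs about $(D_y(s)-k(y))^+$ in any standard auction. No fixed bid earns much more than $k(y)$, and obedience earns about $k(y)+\eta(y)/N$ or more. The construction therefore works for every cutoff below $y^*$.

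The proposition is a revenue equivalence theorem for coarse bidders. Restricted to independent play, all standard auctions with nonnegative payments guarantee exactly $V_N$. It remains to find one in which correlated bids do no further harm.

\section{Characterization}\label{sec:char}

\subsection{The Rebate Auction}

Fix a cutoff $y\in(0,1)$ with $k(y)>0$. On $[Ny,N]$ define
\[
w(S)\coloneqq F^{-1}(G_y(S)),\qquad \Psi(S)\coloneqq\int_{Ny}^Sw(u)\,du .
\]
Off the pool, $w$ is the value that the coupling assigns to a score. It is nondecreasing, so $\Psi$ is convex. To a rank $z\in[y,1]$ attach the bid
\begin{equation}\label{eq:b}
b(z)\coloneqq\frac{\E[\Psi(S_z)]-\E[\Psi(S_y)]}{z^N}.
\end{equation}
Lemma~\ref{lem:identity} in Appendix~\ref{app:main} shows that $b$ is continuous and strictly increasing, with $b(y)=0$ and $b(1)<\bar v$. Let $\xi$ be its inverse, extended by $\xi=1$ above $b(1)$. The \emph{rebate auction with cutoff $y$} charges losers nothing and charges the winner
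\begin{equation}\label{eq:price}
p(a)=\frac{N-1}{N}\,a_{(1)}+\frac1N\,a_{(2)}-J\big(\xi(a_{(1)}),\xi(a_{(2)})\big),
\end{equation}
where
\[
J(x,z)\coloneqq\frac{N-1}{N}\Psi(Nx)+\frac1N\Psi(Nz)-\Psi\big((N-1)x+z\big).
\]
The rebate $J$ is the gap in Jensen's inequality for $\Psi$. It is nonnegative, and it is zero when $x=z$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every non-degenerate prior on $[0,\bar v]$ and every $N\ge2$,
\[
\max_{\M\text{ standard}}CRG(\M)=V_N .
\]
The maximum is attained by the rebate auction with cutoff $y^*$, which is a winner-pays standard auction.
\end{theorem}

Proposition~\ref{prop:indep} supplies the upper bound, and Appendix~\ref{app:main} proves the rest. The lower bound tests an arbitrary BCCE against the fixed bids $b(x)$, integrated over $x\in[y,1]$ and summed over buyers. At a bid profile whose ranks have score $S$, these deviations collect the value $v(N-S)$. The rebate is chosen so that the actual price, less the payments of the deviations, equals $\Psi(S)$ plus a constant for bids in the range of $b$. The resulting bound depends on the bids only through $\Psi(S)+v(N-S)$. This expression is minimized where $w(S)=v$, as it is under the coupling of Section~\ref{sec:indep}. Two further arguments show that the price is nonnegative and that the auction is standard.

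\begin{example}[Uniform values]\label{ex:uniform}
Let $\mu$ be uniform on $[0,1]$ and $N=2$. For $0\le d\le1-y$ we have $G_y(2y+d)=y^2+2yd+d^2/2$. This gives $k(y)=(y+3y^2-3y^3+2y^4)/6$, and $A(y)=2\int_y^1k$ yields
\[
W(y)=\frac12-\frac{7+10y^2+20y^3-15y^4+8y^5}{60y}.
\]
The maximum is $V_2\approx0.1248$, at $y^*\approx0.5446$. Since $CRG_2\approx0.0471$ and $RG_2=1/6$, the rebate auction recovers about $65\%$ of the cost of coarseness. A buyer who bids $b(1)\approx0.591$ against a zero bid receives a rebate of about $0.088$ and pays about $0.208$.
\end{example}

\subsection{The Cost That Remains and Its Rate}

\begin{theorem}\label{thm:cost}
For every non-degenerate prior on $[0,\bar v]$ and every $N\ge2$,
\[
CRG_N<V_N\le RG_N .
\]
The second inequality is an equality if and only if $\mu$ is supported on zero and one other point.
\end{theorem}

The proof is in Appendix~\ref{app:cost}. Under independent play, coarse obedience lowers revenue in two ways. Buyers below the cutoff pay nothing, and buyers above it bid as if the value were its average given the highest rival rank. Neither effect costs the seller anything when the value is zero on the pool and constant off it. For every other prior there is a loss at every cutoff.

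\begin{proposition}[Rates]\label{prop:rate}
Let $\mu$ satisfy Assumption~\ref{ass:density}, and let
\[
\gamma\coloneqq m-\int_0^1\frac{\Phi(q)}{q}\log\frac1q\,dq>0 .
\]
As $N\to\infty$,
\[
V_N-CRG_N=\frac{\gamma+o(1)}{N},\qquad RG_N-V_N=\frac{(m-R_\infty)\log N}{2N}\,(1+o(1)).
\]
\end{proposition}

Appendix~\ref{app:cost} contains the proof. No sequence of standard auctions improves either the rate or the constant in \eqref{eq:zrate}, even with payments tailored to $\mu$ and $N$. The recoverable share of the cost nevertheless falls slowly. For the uniform prior, $\gamma=3/8$ and the share is asymptotic to $3/\log N$.

\section{Reserve Prices}\label{sec:reserve}

A \emph{winner-pays standard auction with reserve} $r\in[0,\bar v)$ sells to the highest bidder if $a_{(1)}\ge r$ and otherwise keeps the good. Only the winner pays. The price lies in $[r,a_{(1)}]$ and equals $a_{(1)}$ at a tie. In every private-value model of Definition~\ref{def:standard}, there must be a symmetric equilibrium in which types below $r$ bid zero and the others submit strictly increasing bids of at least $r$.

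The rebate auction adapts as follows. Add $r(y/z)^N$ to the right side of \eqref{eq:b}, so that $b(y)=r$. Set $\xi=y$ below $r$, and replace $a_{(2)}$ by $\max\{a_{(2)},r\}$ in \eqref{eq:price}.

\begin{theorem}[Reserve prices]\label{thm:reserve}
Let $\mu$ satisfy Assumption~\ref{ass:density}. The largest coarse revenue guarantee over all reserves and all winner-pays standard auctions with that reserve is
\[
V_N^{\mathrm{res}}\coloneqq\max_{0<y\le1}\Big\{W(y)+\frac{1-y}{y}\,\Phi(y^N)\Big\}>V_N .
\]
For any maximizer $y$, it is attained by the rebate auction with cutoff $y$ and reserve $r=(1-y)F^{-1}(y^N)$.
\end{theorem}

The proof is in Appendix~\ref{app:reserve}. The added term appears because buyers in the pool no longer receive the good, which lowers their payoff from obedience.

\begin{example}[Uniform values with a reserve]
In Example~\ref{ex:uniform} the added term is $(1-y)y^3/2$. The optimal cutoff is about $0.611$ and the optimal reserve is about $0.145$. Table~\ref{tab:uniform} compares the guarantees.
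\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & No reserve & Optimal reserve\\
\midrule
First-price auction \citep{Zhang2026} & 0.0471 & 0.1056\\
Rebate auction & 0.1248 & 0.1656\\
\bottomrule
\end{tabular}
\caption{Coarse revenue guarantees with two buyers and a value uniform on $[0,1]$.}
\label{tab:uniform}
\end{table}

\section{Unknown Value Distribution}\label{sec:mean}

Return to auctions without a reserve, and suppose the seller knows only $\bar v$ and the mean $m\in(0,\bar v)$. Let $p_0\coloneqq1-m/\bar v$.

\begin{corollary}\label{cor:mean}
With $\mu$ ranging over non-degenerate priors on $[0,\bar v]$ with mean $m$,
\[
\max_{\M\text{ standard}}\ \inf_\mu CRG(\M)=\min_\mu RG_N=\bar v\Big[1-Np_0^{(N-1)/N}+(N-1)p_0\Big].
\]
The maximum is attained by the price \eqref{eq:price} with no rebate.
\end{corollary}

\begin{proof}
Let $\underline\mu$ be the prior on $\{0,\bar v\}$ with mean $m$. By \eqref{eq:bbm}, the last expression is $RG_N(\underline\mu)$. Build the rebate auction for $\underline\mu$ with cutoff $y=p_0^{1/N}$. Then $w=\bar v$ on $(Ny,N]$, so $\Psi$ is affine and $J=0$. The auction is standard by Lemma~\ref{lem:exist}. In Lemma~\ref{lem:bound} we have $\phi(v)=N(1-y)v$, so the revenue bound there is the same for all priors with mean $m$. At $\underline\mu$ it equals $W(y)$, which is $RG_N(\underline\mu)$ by the proof of Theorem~\ref{thm:cost}. Hence, at every such $\mu$, this auction satisfies
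\[
RG_N(\underline\mu)\le CRG(\M)\le V_N(\mu)\le RG_N(\mu).
\]
By Theorems~\ref{thm:main} and~\ref{thm:cost}, no standard auction exceeds $RG_N(\underline\mu)$ at $\underline\mu$.
\end{proof}

\section{Conclusion}\label{sec:conc}

With a common value, the best standard auction guarantees against all coarse equilibria exactly what the first-price auction guarantees against those with independent play. The payment rule can therefore remove the part of the cost of coarseness that comes from correlated bids, and nothing more. In the uniform two-bidder example this is most of the cost. For priors with a continuous positive density, it is a vanishing share in large markets.

Some questions are not settled here. The rebate depends on the prior, and I have not characterized all optimal payment rules. When values differ across buyers, the identity of the winner affects the surplus, and the argument by a single score no longer applies. Finally, the results concern the whole set of coarse equilibria and do not say which of them particular learning algorithms reach.

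\appendix

\section{Proofs for Section~\ref{sec:indep}}\label{app:indep}

\subsection*{Proof of Lemma~\ref{lem:coupling}}

(i) Almost surely, $v_y$ is a nondecreasing function of $\rho_y$ and $N-S_y$ is a nonincreasing one. By the rearrangement inequality, this coupling minimizes the expected product.

(ii) The variable $v_y$ is a symmetric function of the ranks, nondecreasing in each. Given $L_i=u$, the rivals' ranks are $u$ times a random vector that is independent of $U_i$ and whose law does not depend on $u$. So $\omega_y$ is nondecreasing. Since $L_i$ has cdf $u^{N-1}$, the formula for $D_y$ and the bound $D_y(s)\le ms^{N-1}$ follow. Given $U_{(1)}\le s$, the rank vector is distributed as $sU$, which gives the last bound.

(iii) Let $y_n\to y$. Then $S_{y_n}\to S_y$ uniformly, and off the pool $S_y$ is a continuity point of $G_y$. Hence $\rho_{y_n}\to\rho_y$ almost surely. Since $F^{-1}$ has at most countably many jumps, $v_{y_n}\to v_y$ almost surely, and $k$ is continuous. By (i) and the monotonicity of $D_y$,
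\[
A(y')\le\E[v_y(N-S_{y'})]=N\int_{y'}^1D_y(s)\,ds\le A(y)-N(y'-y)k(y).
\]
Exchanging $y$ and $y'$ and using the continuity of $k$ gives $A'=-Nk$.

(iv) Let $Z\coloneqq N-S_y+\one\{U_{(1)}\le y\}$. Since $\E[N-S_y]=N\int_y^1s^{N-1}ds=1-y^N$, we have $\E[Z]=1$. For $y<1$, the variables $v_y$ and $Z$ are nonconstant and oppositely monotone in $\rho_y$. Thus $A(y)+\Phi(y^N)=\E[v_yZ]<m$. \qed

\subsection*{Proof of Proposition~\ref{prop:indep}}

\emph{Step 1: private-value payments.} Let $\theta:[0,1]\to[0,\bar v]$ be a continuously differentiable bijection with $\theta'>0$. The private values $\theta(U_i)$ satisfy Assumption~\ref{ass:density}, so a standard auction has a strictly increasing equilibrium bid $\beta(U_i)$. Let $\bar t_i(\delta)$ be the expected payment of the bid $\delta$ against it, and let $\underline u_i\ge0$ be the payoff of the lowest type. Put $T(s)\coloneqq\int_0^s\theta(u)\,du^{N-1}$. By the envelope formula \citep{Myerson1981}, rank $s$ earns $\underline u_i+\theta(s)s^{N-1}-T(s)$, so
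\[
\bar t_i(\beta(s))=T(s)-\underline u_i .
\]
For any bid $\delta$ there is $z\in[0,1]$ such that, up to a null event, $\delta$ wins exactly when $L_i<z$. Rank $z$ does not gain by bidding $\delta$, so $\bar t_i(\delta)\ge T(z)-\underline u_i$.

\emph{Step 2: the equilibrium.} Fix $y\in(0,y^*)$ and let $e\coloneqq\eta(y)/(2N)>0$. The function $\omega_y(u)\one\{u>y\}$ is nondecreasing with values in $[0,\bar v]$, so it is an $L^1$ limit of functions $\theta$ as in Step 1. By Lemma~\ref{lem:coupling}(ii), we can choose $\theta$ with
\[
\big|T(s)-(D_y(s)-k(y))^+\big|\le e\qquad\text{for all }s.
\]
Let the common value be $v_y$ and the bids be $\beta(U_i)$. A fixed deviation earns at most $D_y(z)-T(z)+\underline u_i\le k(y)+e+\underline u_i$. Obedience earns
\[
\frac mN-\int_0^1T+\underline u_i\ \ge\ \frac{m-A(y)}{N}+(1-y)k(y)-e+\underline u_i\ =\ k(y)+e+\underline u_i .
\]
This law is therefore a BCCE with independent play. Each buyer earns at least $k(y)$, so revenue is at most $m-Nk(y)$, which tends to $V_N$ as $y\uparrow y^*$.

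\emph{Step 3: the converse.} In a BCCE with independent play, write $a_i=\beta(U_i)$, where $\beta$ is now the strictly increasing quantile function of the bids. Independence gives $R=\sum_i\int_0^1\bar t_i(\beta(s))\,ds$. Obedience gives $\bar t_i(\beta(s))\ge\E[v\one\{L_i<s\}]-\E[u_i]$. Use this bound for $s\ge y^*$ and nonnegativity for $s<y^*$. With Lemma~\ref{lem:coupling}(i), we obtain $R\ge A(y^*)-(1-y^*)(m-R)$, which says $R\ge W(y^*)=V_N$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lemmas allow a reserve, so that they also serve for Theorem~\ref{thm:reserve}. Fix $y\in(0,1)$ and $0\le r<k(y)/y^{N-1}$. Put $C\coloneqq\E[\Psi(S_y)]-ry^N$, so that $b(z)=(\E[\Psi(S_z)]-C)/z^N$. For $y\le z\le x\le1$ let
\[
P(x,z)\coloneqq\frac{N-1}{N}b(x)+\frac1Nb(z)-J(x,z),\qquad h(z)\coloneqq\int_z^1P(x,z)\,dx .
\]
Thus $P(x,z)$ is the price when the two highest bids are $b(x)$ and $b(z)$. Off the pool, $v_y=w(S_y)$. On the pool, $S_y=Ny$ and $v_y\le w(Ny)$. In both cases,
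\begin{equation}\label{eq:subgrad}
\Psi(S)-\Psi(S_y)\ge v_y(S-S_y)\qquad\text{for all }S\in[Ny,N].
\end{equation}

\begin{lemma}[Price identity]\label{lem:identity}
The function $b$ is continuous and strictly increasing, from $b(y)=r$ to $b(1)<\bar v$. The price $P(x,z)$ is nondecreasing in $z$, and
\begin{equation}\label{eq:identity}
P(x,z)-(N-1)h(x)-h(z)=\Psi\big((N-1)x+z\big)-C .
\end{equation}
\end{lemma}

\begin{proof}
All functions differentiated here are Lipschitz, and derivatives are taken almost everywhere. The map $z\mapsto S_z$ has slope $\sum_i\one\{L_i<z\}$. On $\{L_i<z\}$ we have $S_z=(N-1)\max\{U_i,z\}+z$. By Fubini's theorem,
\[
z^Nb(z)=ry^N+\int_y^z\chi(u)\,du^N,\qquad \chi(z)\coloneqq\int_0^1w\big((N-1)\max\{x,z\}+z\big)\,dx .
\]
The function $\chi$ is nondecreasing and at most $\bar v$, and
\[
\chi(y)=\E[w(S_y)\mid L_i\le y]\ge k(y)/y^{N-1}>r .
\]
Hence $b(z)<\chi(z)\le\bar v$ and $zb'(z)=N(\chi(z)-b(z))>0$. For $x\ge z$,
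\[
\partial_zP(x,z)=b'(z)/N+w\big((N-1)x+z\big)-w(Nz)\ge0 .
\]

Now set $\ell(z)\coloneqq(b(z)-\Psi(Nz)+C)/N$. By the definition of $J$,
\begin{equation}\label{eq:ell}
P(x,z)=\Psi\big((N-1)x+z\big)-C+(N-1)\ell(x)+\ell(z),
\end{equation}
so it suffices to show that $h=\ell$. Both vanish at $1$, since $S_z=N$ when $z=1$. The formula for $b'$ gives
\[
z\ell'(z)=\chi(z)-b(z)-zw(Nz)=-b(z)+\int_z^1w\big((N-1)x+z\big)\,dx .
\]
Using \eqref{eq:ell} and $P(z,z)=b(z)$,
\[
h'(z)=-b(z)+\int_z^1w\big((N-1)x+z\big)\,dx+(1-z)\ell'(z)=\ell'(z).\qedhere
\]
\end{proof}

\begin{lemma}[Revenue bound]\label{lem:bound}
Let $\phi(v)\coloneqq\min_{S\in[Ny,N]}\{\Psi(S)+v(N-S)\}$. Under any prior $\nu$ on $[0,\bar v]$, every BCCE of the rebate auction satisfies
\[
yR\ge\E_\nu\Big[\phi(v)-(1-y)v-\big(r-(1-y)v\big)^+\Big]-C .
\]
Moreover, $\E_\mu[\phi(v)]-C=A(y)+ry^N$.
\end{lemma}

\begin{proof}
Given a bid profile, let $z_i\coloneqq\xi(\max_{j\ne i}a_j)$ and $S\coloneqq\sum_iz_i$. Let $O$ be the indicator that the good is unsold, and set $p(a)=0$ in that case. For $x\in(y,1)$, a deviation to $b(x)$ loses if $x<z_i$, and wins at the price $P(x,z_i)$ if $x>z_i$. The case $x=z_i$ is null for Lebesgue measure in $x$. Integrating the obedience constraints over $x$ and summing over buyers gives
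\begin{equation}\label{eq:sum}
(1-y)\big(\E[v(1-O)]-R\big)\ge\E\Big[v(N-S)-\sum_ih(z_i)\Big].
\end{equation}
Among the $z_i$, the number $\xi(a_{(1)})$ appears $N-1$ times and $\xi(a_{(2)})$ appears once. If the good is sold, then $p(a)\ge P(\xi(a_{(1)}),\xi(a_{(2)}))$, with equality unless a bid exceeds $b(1)$. If it is unsold, every $z_i$ equals $y$ and $p(a)=P(y,y)-r$. By \eqref{eq:identity}, in both cases
\[
p(a)-\sum_ih(z_i)\ge\Psi(S)-C-rO .
\]
Substituting in \eqref{eq:sum},
\[
yR\ge\E\Big[\Psi(S)+v(N-S)-(1-y)v-\big(r-(1-y)v\big)O\Big]-C,
\]
which implies the first claim. By \eqref{eq:subgrad}, $S_y$ attains the minimum defining $\phi(v_y)$. Hence $\E_\mu[\phi(v)]=\E[\Psi(S_y)]+A(y)$.
\end{proof}

\begin{lemma}[Price floor]\label{lem:floor}
Let $r=0$. For every $s\in[y,1]$,
\[
\frac{N}{N-1}\,s^NP(s,y)\ge-(s-y)\,\eta(y).
\]
\end{lemma}

\begin{proof}
Since $b(y)=\Psi(Ny)=0$ and $\Psi\ge0$,
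\[
\frac N{N-1}P(s,y)\ge b(s)-\Psi(Ns)+\Psi\big((N-1)s+y\big).
\]
Let $S'\coloneqq S_s-(s-y)\one\{U_{(1)}\le s\}$, which lies in $[Ny,N]$. The event $\{U_{(1)}\le s\}$ has probability $s^N$, and on it $S_s=Ns$ and $S'=(N-1)s+y$. So $s^N$ times the right side above equals $\E[\Psi(S')-\Psi(S_y)]$. By \eqref{eq:subgrad} and Lemma~\ref{lem:coupling}(ii), this is at least
\[
\E[v_y(S'-S_y)]\ge N\int_y^sD_y-(s-y)\,ms^N .
\]
Write $k=k(y)$. Using $D_y\ge k$ on $[y,1]$ and $s-y\le1$,
\begin{align*}
N\int_y^sD_y&\ge(s-y)\Big[Nk+N\int_y^s(D_y-k)\Big]\\
&=(s-y)\Big[m-\eta(y)-N\int_s^1(D_y-k)\Big]\ \ge\ (s-y)\big[ms^N-\eta(y)\big].
\end{align*}
The equality is the definition of $\eta$, and the last step uses $D_y(u)\le mu^{N-1}$. Combining the last two displays proves the lemma.
\end{proof}

The price \eqref{eq:price} need not increase with the winning bid, so standardness requires proof. The argument is a discretization in the manner of \citet{Athey2001}.

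\begin{lemma}[Monotone equilibria]\label{lem:exist}
Let $\pi$ be continuous on $\{(a,a'):r\le a'\le a\le\bar v\}$, with $\pi\ge r$ and $\pi(a,a)=a$. Suppose the highest bidder wins if $a_{(1)}\ge r$ and pays $\pi(a_{(1)},\max\{a_{(2)},r\})$, and nobody else pays. Then every private-value model of Definition~\ref{def:standard} has a symmetric equilibrium with nonnegative payoffs, in which types below $r$ bid zero and the others submit strictly increasing bids of at least $r$.
\end{lemma}

\begin{proof}
Let $\theta(s)$ be the value of rank $s$, and let $\theta(s_0)=r$. Ranks below $s_0$ optimally bid zero, because $\pi\ge r$. For the other ranks, the bid $r$ earns a nonnegative payoff, so only bids in $[r,\bar v]$ need be considered.

\emph{Step 1: finite grids.} Restrict these bids to the grid that divides $[r,\bar v]$ into $2^n$ equal parts. To each distribution on the grid, associate the set of bid distributions generated by mixed best responses to it. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a symmetric equilibrium. On the support of its bid distribution, the probability of winning strictly increases with the bid, so higher types bid weakly more. We may therefore take the equilibrium to be a nondecreasing pure strategy $\beta_n$ on $[s_0,1]$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $\beta$.

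\emph{Step 2: $\beta$ is strictly increasing.} Suppose that $\{\beta=c\}$ has nonempty interior $(s_1,s_2)$. For $s\in(s_1,s_2)$, let $Q_n(s)$ be the equilibrium probability of winning. Rank $s$ eventually wins if $L_i<s_1$ and eventually loses if $L_i>s_2$. If it wins when $L_i\in(s_1,s_2)$, the price tends to $\pi(c,c)=c$. Its payoff is thus
\[
X(s)+(\theta(s)-c)\big(Q_n(s)-s_1^{N-1}\big)+o(1),
\]
where $X(s)$ is the limiting payoff on $\{L_i<s_1\}$.

Consider a deviation to a fixed grid point $\delta$. Letting $n\to\infty$ and then $\delta\downarrow c$, its payoff approaches the same expression with $s_2^{N-1}$ in place of $Q_n(s)$. With $\delta\uparrow c$, it approaches the expression with $s_1^{N-1}$. If $\theta(s)>c$, then $c<\bar v$, the upward deviations are available, and so $Q_n(s)\to s_2^{N-1}$. If $\theta(s)<c$, then $c>r$, and likewise $Q_n(s)\to s_1^{N-1}$.

Either $\theta>c$ on some interval $I=(s',s_2)$ or $\theta<c$ on some interval $I=(s_1,s')$, where $s_1<s'<s_2$. The probability that the winner's rank lies in $I$ is $N\int_IQ_n$. In the first case, a rank in $I$ wins with vanishing probability unless $U_{(1)}\in I$. This gives $N(s_2-s')s_2^{N-1}\le s_2^N-(s')^N$. In the second case, the probability that $U_{(1)}\in I$ and no rank in $I$ wins vanishes. This gives $N(s'-s_1)s_1^{N-1}\ge(s')^N-s_1^N$. Both inequalities contradict the strict convexity of $s^N$.

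\emph{Step 3: the limit.} Against $\beta$, every bid in $[r,\bar v]$ ties with probability zero. By dominated convergence, the payoffs of $\beta_n(s)$ and of each fixed grid point against $\beta_n$ converge to those of $\beta(s)$ and of that grid point against $\beta$. The payoff against $\beta$ is continuous on $[r,\bar v]$, and the grid points are dense. Hence $\beta(s)$ is a best response for every $s\ge s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $y=y^*$ and $r=0$, which is allowed because $k(y^*)>0$. The price \eqref{eq:price} is continuous, is at most $a_{(1)}$, and equals $a_{(1)}$ at a tie. Since $\eta(y^*)=0$, Lemmas~\ref{lem:identity} and~\ref{lem:floor} give
\[
p(a)\ge P\big(\xi(a_{(1)}),\xi(a_{(2)})\big)\ge P\big(\xi(a_{(1)}),y^*\big)\ge0 .
\]
The auction is therefore winner-pays, and it is standard by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:bound}, each of its BCCE has $R\ge W(y^*)=V_N$. By Proposition~\ref{prop:indep}, no standard auction guarantees more.
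\end{proof}

\section{The Cost That Remains}\label{app:cost}

Write $\tilde v$, $\tilde D$ and $\tilde\omega$ for $v_y$, $D_y$ and $\omega_y$ at $y=1$. With $\alpha(u)\coloneqq F^{-1}(u^N)$, we have $\tilde v=\alpha(U_{(1)})$, which is the coupling of \citet{BBM2017}, and
\[
\tilde D(s)=\Phi(s^N)+s^{N-1}\int_s^1\alpha,\qquad \tilde\omega(u)=u\,\alpha(u)+\int_u^1\alpha .
\]
By Lemma~\ref{lem:coupling}(i), $A(y)\le\tilde A(y)\coloneqq\E[\tilde v(N-S_y)]=N\int_y^1\tilde D$.

\subsection*{Proof of Theorem~\ref{thm:cost}}

\emph{Step 1: comparison with $CRG_N$.} Since $\eta(y^*)=0$,
\[
V_N=A(y^*)-N(1-y^*)K_N=N\int_0^1\big(D_{y^*}(s)-K_N\big)^+ds .
\]
In particular $V_N\ge0$, so $0<K_N\le m/N$. The event $\{L_i\le s\}$ has probability $s^{N-1}$, so $D_{y^*}(s)\ge\Phi(s^{N-1})$ by rearrangement. Substituting $q=s^{N-1}$,
\[
V_N\ge\int_0^1\frac{(\Phi(q)-K_N)^+}{q}\cdot\frac N{N-1}\,q^{1/(N-1)}\,dq .
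\]
The first factor is nondecreasing and nonconstant. The second is strictly increasing and integrates to one. Chebyshev's integral inequality gives $m-NK_N=V_N>\mathcal R(K_N)$. Hence $K_N<K_F$, and $V_N>CRG_N$ by \eqref{eq:fpa}.

\emph{Step 2: comparison with $RG_N$.} We have $\tilde\omega(u)-\alpha(u)=\int_u^1(\alpha(x)-\alpha(u))\,dx\ge0$. So $\tilde D(s)-\tau(s)=\int_0^s(\tilde\omega-\alpha)\,du^{N-1}$ is nondecreasing. Integration by parts in \eqref{eq:bbm} gives $RG_N=N\tau(1)-(N-1)m$, so its value at $s=1$ is $(m-RG_N)/N$. Therefore
\begin{align*}
A(y)\le\tilde A(y)&\le N\int_y^1\tau+(1-y)(m-RG_N)\\
&\le RG_N+(1-y)(m-RG_N),
\end{align*}
which says $W(y)\le RG_N$.

\emph{Step 3: equality.} If $V_N=RG_N$, all three inequalities are equalities at $y^*\in(0,1)$. The third forces $\alpha=0$ on $(0,y^*)$. The second forces $\tilde\omega=\alpha$ almost everywhere on $(y^*,1)$, so $\alpha$ is constant there. Thus $\mu$ is supported on zero and one other point. Conversely, for such a prior let $y^N=\mu(\{0\})$. Then $v_y=\tilde v$ almost surely, $\tau=0$ on $[0,y]$, and $\tilde\omega=\alpha$ on $(y,1)$. All three inequalities are equalities, and $W(y)=RG_N$. \qed

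\subsection*{Proof of Proposition~\ref{prop:rate}}

The constant $\gamma$ is positive because $\Phi(q)/q<m$ for $q<1$ and $\int_0^1\log(1/q)\,dq=1$. Write $K=K_N$. Since $0\le V_N\le RG_N\le R_\infty$, we have $(m-R_\infty)/N\le K\le m/N$. Define $y_N$ by $\Phi(y_N^N)=K$. Then $y_N^N\to0$. Also $y_N^N\ge K/\bar v$, so $\log(1/y_N^N)=O(\log N)$ and $y_N\to1$. By \eqref{eq:tangent},
\begin{equation}\label{eq:conj}
V_N=\max_y\{A(y)-N(1-y)K\}.
\end{equation}

\emph{Step 1: the problem with $\tilde A$.} Substituting $q=s^N$ in the formula for $\tilde A$,
\[
\tilde A(y)-N(1-y)K=\int_{y^N}^1\frac{\Phi(q)-K}{q}\,q^{1/N}dq+\frac1N\int_{y^N}^1\Big(1-\frac{y^N}{q}\Big)q^{1/N}F^{-1}(q)\,dq .
\]
The first term is largest at $y=y_N$. Call its value there $I_N$. The second term is at most $m/N$ for every $y$, and equals $(m+o(1))/N$ at $y_N$. Since $0\le N(1-q^{1/N})\le\log(1/q)$, dominated convergence gives
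\[
N\big(\mathcal R(K)-I_N\big)=\int_0^1\frac{(\Phi(q)-K)^+}{q}\,N(1-q^{1/N})\,dq\ \longrightarrow\ m-\gamma .
\]
So both the maximum of $\tilde A(y)-N(1-y)K$ and its value at $y_N$ equal $\mathcal R(K)+(\gamma+o(1))/N$.

\emph{Step 2: from $\tilde A$ to $A$.} Let $y=y_N$, $X\coloneqq\max\{U_{(1)},y\}$ and $d\coloneqq(1-y)/N$. Then $N(X-d)\le S_y\le NX$. When $U_{(1)}=u>y$, it follows that
\[
\max\{y,u-d\}^N\le G_y(S_y)\le\min\{1,u+d\}^N .
\]
Hence $|\rho_y-U_{(1)}^N|\le1-y\to0$. As $F^{-1}$ is uniformly continuous, $v_y-\tilde v\to0$ uniformly. Now write
\[
A(y)-\tilde A(y)=\E[(v_y-\tilde v)(N-NX)]+\E[(v_y-\tilde v)(NX-S_y)].
\]
The first term is nonnegative by rearrangement. The second is $o(1/N)$, because $0\le NX-S_y\le U_{(1)}-U_{(2)}$ and this spacing has mean $1/(N+1)$. Thus $A(y_N)\ge\tilde A(y_N)-o(1/N)$, while $A\le\tilde A$ everywhere. By \eqref{eq:conj} and Step 1,
\[
V_N=\mathcal R(K)+(\gamma+o(1))/N .
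\]

\emph{Step 3: conclusion.} Since $K_F-K=(V_N-CRG_N)/N>0$,
\[
0\le\mathcal R(K)-\mathcal R(K_F)\le(K_F-K)\log(1/y_N^N)=(V_N-CRG_N)\cdot O(\log N/N).
\]
With $CRG_N=\mathcal R(K_F)$, this gives $V_N-CRG_N=(\gamma+o(1))/N$. Subtracting from \eqref{eq:zrate} gives the second expansion. \qed

\section{Proof of Theorem~\ref{thm:reserve}}\label{app:reserve}

Let $W^{\mathrm{res}}(y)$ be the maximand. It is continuous, tends to $-\infty$ as $y\downarrow0$ because $A(0)<m$, vanishes at $y=1$, and exceeds $V_N>0$ at $y^*$. Its maximum is therefore attained, only at interior points, and exceeds $V_N$.

\emph{Step 1: the upper bound.} For $r=0$ use Theorem~\ref{thm:main}. For $r\ge m$, all buyers bidding zero is a BCCE with no revenue. For $r\in(0,m)$ define
\[
\kappa(y)\coloneqq k(y)-ry^{N-1},\qquad \eta_r(y)\coloneqq m-\Phi(y^N)-A(y)-Ny\,\kappa(y).
\]
Then $\eta_r(0)>0>\eta_r(1)$. Let $y_r$ be the smallest zero of $\eta_r$. Lemma~\ref{lem:coupling}(iv) gives $\kappa(y_r)>0$. Take $y$ slightly below $y_r$, so that $\kappa(y)>0$ and $e\coloneqq\eta_r(y)/(2N)>0$.

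On $[y,1]$ we have $\omega_y\ge k(y)/y^{N-1}>r$. We can therefore choose $\theta$ as in the proof of Proposition~\ref{prop:indep}, with $\theta(y)=r$, such that
\[
T(s)\coloneqq ry^{N-1}+\int_y^s\theta(u)\,du^{N-1}
\]
is within $e$ of $D_y(s)-\kappa(y)$ on $[y,1]$. In the private-value equilibrium, rank $y$ earns zero, because the price is at least $r$. As before, rank $s\ge y$ pays $T(s)$ in expectation, and a bid of at least $r$ wins on $\{L_i<z\}$ for some $z\ge y$ and pays at least $T(z)$.

Keep these bids and let the common value be $v_y$. A fixed deviation earns zero if it is below $r$, and at most $\kappa(y)+e$ otherwise. Obedience earns
\[
\frac{m-\Phi(y^N)}{N}-\int_y^1T\ \ge\ \kappa(y)+\frac{\eta_r(y)}{N}-e\ =\ \kappa(y)+e .
\]
This is a BCCE, with revenue at most $A(y)-N(1-y)\kappa(y)+Ne$. As $y\uparrow y_r$, this bound tends to $W^{\mathrm{res}}(y_r)\le V_N^{\mathrm{res}}$.

\emph{Step 2: the guarantee of the rebate auction.} Let $y$ maximize $W^{\mathrm{res}}$, and put $v^\circ\coloneqq F^{-1}(y^N)$ and $r\coloneqq(1-y)v^\circ$. Off the pool $v_y\ge v^\circ$, so
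\[
k(y)\ge\Phi(y^N)+y^{N-1}(1-y)v^\circ>ry^{N-1},
\]
and Appendix~\ref{app:main} applies. Since $\E_\mu[(r-(1-y)v)^+]=ry^N-(1-y)\Phi(y^N)$, Lemma~\ref{lem:bound} gives $R\ge W^{\mathrm{res}}(y)$ in every BCCE.

\emph{Step 3: the auction is in the class.} The price is continuous in the two highest bids, at most $a_{(1)}$, and equal to $a_{(1)}$ at a tie. By Lemmas~\ref{lem:identity} and~\ref{lem:exist}, it remains to show that $P(s,y)\ge r$ for $s\in[y,1]$.

Mark with a hat the objects built from the law of $(v-v^\circ)^+$, with the same cutoff and no reserve. Since $w\ge v^\circ$, we have $\Psi(S)=\hat\Psi(S)+v^\circ(S-Ny)$, so $J=\hat J$. Since $\E[S_z-S_y]=z^N-y^N$ and $v^\circ-r=yv^\circ$, we have $b(z)=\hat b(z)+r+yv^\circ(1-y^N/z^N)$. Applying Lemma~\ref{lem:floor} to $\hat P$,
\begin{equation}\label{eq:floor_r}
\frac N{N-1}\,s^N\big(P(s,y)-r\big)\ge yv^\circ(s^N-y^N)-(s-y)\,\hat\eta(y).
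\end{equation}

To bound $\hat\eta(y)$, write $\eta(y)=\E[v_y\zeta]$, where $\zeta\coloneqq1-(N-S_y)-y\sum_i\one\{L_i\le y\}$. On the pool $\zeta=-(N-1)$, and $\E[\zeta]=-(N-1)y^N$. So $\zeta$ has mean zero off the pool, and
\[
\hat\eta(y)=\E[(v_y-v^\circ)^+\zeta]=\eta(y)+(N-1)\Phi(y^N).
\]
By Lemma~\ref{lem:coupling}(iii), $W'(y)=\eta(y)/y^2$. The first-order condition for $y$ therefore reads $\eta(y)=\Phi(y^N)-N(1-y)y^Nv^\circ$. Using $\Phi(y^N)\le y^Nv^\circ$, we get $\hat\eta(y)\le Ny^{N+1}v^\circ$. Since $s^N-y^N\ge Ny^{N-1}(s-y)$, the right side of \eqref{eq:floor_r} is nonnegative. \qed

\end{document}
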